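\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,array,cite}

\newcommand{\mb}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Outer Channel of DNA-Based Data Storage:\\ A Short Counting Proof of the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer channel of DNA-based data storage acts independently on $n$ strings of $l$ bits and then shuffles them.
A string stays correct with a fixed probability $p_c>0$, and otherwise it is erased or turned into a uniformly random wrong string.
For $l/\log_2 n\to\beta$, He, Ding, Cai, Song, Dai, and Tang showed that the capacity is $p_c(1-1/\beta)$ if $\beta>1$ and zero if $\beta\le 1$.
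We give a short, self-contained proof of their theorem.
The achievability is one union bound for a uniformly random codebook.
For the converse, we sort the strings of each codeword, fix the randomness of the channel, and count the possible outputs.
The proof needs no entropy, no finite-field arithmetic, and no earlier capacity result, and it treats both ranges of $\beta$ together.
It also shows that the error probability tends to one at all rates above capacity.
\end{abstract}

\section{Introduction}\label{sec:intro}

A DNA-based storage system keeps its data in a pool of many short strings, whose order is lost.
Commonly, an inner code protects each string and an outer code works across the strings.
The inner decoder may return the right string, nothing at all, or a wrong string, and the outer decoder is not told which of the returned strings are wrong.

He \emph{et al.} \cite{he} model this situation by the \emph{outer channel}.
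Its input is a binary matrix with $n$ rows of length $l$.
Each row is left correct, erased, or replaced by a uniformly random different row, with fixed probabilities $p_c$, $p_e$, and $p_s$, respectively.
The rows are then delivered in a uniformly random order (see Section~\ref{sec:model}).

A code that stores $b$ bits in such a matrix has rate $b/(nl)$.
We let $n\to\infty$ with
\begin{equation}\label{eq:beta}
  l/\log_2 n\to\beta\in(0,\infty).
\end{equation}
A number $R$ is an achievable rate if some sequence of codes has rate tending to $R$ and error probability tending to zero.
The capacity is the supremum of the achievable rates.
It was determined in \cite{he}, and the purpose of this paper is to derive it by a simpler argument.

\subsection{Related Work}

The proof in \cite{he} is the only earlier one that we know for this channel.
Its achievability part attaches addresses to a random linear code over an extension field, and analyzes a threshold decoder through the probability that rows of different codewords coincide.
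Its converse starts from Fano's inequality and splits the output into the substituted rows and the others.
Two conditional entropy estimates handle the substituted rows.
For the others, and for the whole range $\beta\le1$, it relies on the work of Shomorony and Heckel \cite{sh} (see also \cite{hsrt}) on the channel without substitutions.
Their converse in turn tags the strings by a genie, reduces the output to a histogram, and bounds the entropy of the histogram by concentration and an estimate of the number of types.
Table~\ref{tab:comparison} compares this route with ours.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{1.6cm}|p{3.1cm}|p{2.6cm}|}
\hline
Part & Proof in \cite{he} & This paper\\\hline
achievability & addresses, random linear code, row collisions, union bound & independent uniform bits, union bound\\\hline
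converse, $\beta>1$ & Fano's inequality, two conditional entropy estimates, converse argument of \cite{sh} & one count of the outputs\\\hline
converse, $\beta\le1$ & quoted from \cite{sh} & the same count\\\hline
error above capacity & does not tend to $0$ & tends to $1$\\\hline
\end{tabular}
\end{table}

Two works on neighboring models are close to ours in method.
Ling and Scarlett \cite{ls} derive error exponents for sampling with replacement when the inner decoder errs with vanishing probability.
They organize both bounds around the number of strings that are seen, and their converse counts the possible views of a genie-aided decoder instead of using Fano's inequality.
Liu and Raviv \cite{lr} determine the capacity of the shuffling channel with independent bit flips.
In one step of their mutual information bound, they cut each string into a prefix and a suffix and sort the noisy prefixes.

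The other tools used here are also known.
The threshold decoder is essentially that of \cite{he}, and its analysis for an unstructured random codebook is standard in list recovery, e.g., \cite{arf}.
The description of a symmetric channel as either copying or redrawing its input is used for permutation channels by Makur \cite{makur}.
The fact that the leading $\log_2 n$ bits of $n$ sorted numbers can be recorded in $O(n)$ bits altogether is the basis of the Elias--Fano representation \cite{elias,fano}.
The form of our two lemmas follows that of the information-spectrum bounds in \cite{vh}.

\subsection{Main Contributions}

Our contribution is to combine these tools into a short and complete proof of the following theorem.
The formula is \cite[Theorem~1]{he}, and the last sentence strengthens the converse given there.

\begin{theorem}\label{thm:capacity}
For fixed $p_c>0$ and under \eqref{eq:beta}, the outer channel has capacity
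\begin{equation}\label{eq:C}
  C=\begin{cases}
      p_c(1-1/\beta), & \beta>1,\\
      0, & \beta\le1.
    \end{cases}
\end{equation}
Moreover, for every sequence of codes with rate tending to some $R>C$, the error probability tends to one.
\end{theorem}

The idea is that $O(n)$ bits are negligible beside the $nl$ bits of a codeword.
Guessing which rows survived costs the decoder only $n$ bits, so substitutions reduce the capacity no more than erasures do.
Once a codeword is sorted, the first $\log_2 n$ bits of all its rows hold at most $3n$ bits of information, so essentially only the remaining bits of the surviving rows carry data.

The same estimates give explicit finite-length bounds.
They also recover the additional fact, shown in \cite{he}, that linear codes with addresses achieve the capacity.

\subsection{Organization}

Section~\ref{sec:model} defines the channel and restates it in a convenient form.
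Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:capacity}.
Section~\ref{sec:further} gives the two by-products, which that proof does not use, and Section~\ref{sec:conclusion} sums up.

\subsection{Notations}

We write $[n]\triangleq\{1,\ldots,n\}$ and $\mbb{F}_2\triangleq\{0,1\}$.
Matrices and their rows are set in bold uppercase and bold lowercase, respectively.
A \emph{string} is an element of $\mbb{F}_2^l$, and `?' stands for an erased row.

\section{System Model}\label{sec:model}

A \emph{$b$-bit code} consists of codewords $\mb{X}_u\in\mbb{F}_2^{n\times l}$, $u\in[2^b]$, and a decoder.
The message $U$ is uniform on $[2^b]$, the channel input is $\mb{X}_U$, and the decoder maps the channel output $\mb{Z}$ to an estimate $\wh{U}$.
(In \cite{he}, the $b$ message bits are arranged as a matrix.)

The channel has two stages.
Channel-1 independently turns each input row $\mb{x}$ into a row $\mb{y}$ with probability
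\begin{equation}\label{eq:channel}
  \mbb{P}(\mb{y}\mid\mb{x})=
  \begin{cases}
    p_c, & \mb{y}=\mb{x},\\
    p_e, & \mb{y}={?},\\
    p_s/(2^l-1), & \mb{y}\in\mbb{F}_2^l\setminus\{\mb{x}\},
  \end{cases}
\end{equation}
where $p_c+p_e+p_s=1$.
Channel-2 applies a uniformly random permutation to the $n$ resulting rows, which gives $\mb{Z}$.
As in \cite{he}, we assume throughout that
\begin{equation}\label{eq:p}
  p\triangleq p_c-p_s/(2^l-1)>0.
\end{equation}
When $p_c>0$, this is true for all large $l$.

Channel-1 can be run without looking at its input.
Independently for each row, \emph{keep} the row with probability $p$, overwrite it by `?' with probability $p_e$, and overwrite it by each of the $2^l$ strings with probability $p_s/(2^l-1)$.
These probabilities sum to one.
They reproduce \eqref{eq:channel}, since a row comes out unchanged with probability $p+p_s/(2^l-1)=p_c$.

We call these $n$ choices, together with the permutation, the \emph{state} of the channel.
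The state is independent of the message and the codebook.
The number $K$ of kept rows is binomial with parameters $n$ and $p$.

\section{Proof of Theorem \ref{thm:capacity}}\label{sec:proof}

Let $a\triangleq\min\{l,\lceil\log_2 n\rceil\}$ and $w\triangleq l-a$, so that
\begin{equation}\label{eq:a}
  \min\{n,2^l\}\le 2^a\le 2n.
\end{equation}
The following two lemmas say that the channel conveys $wK$ bits, up to $O(n)$.
They hold for all $n$, $l$, and $b$, subject only to \eqref{eq:p}.

\begin{lemma}[achievability]\label{lem:ach}
Some $b$-bit code satisfies
\begin{equation}\label{eq:ach}
  \mbb{P}(\wh{U}\ne U)\le\mbb{P}(wK<b+2n)+2^{-n}.
\end{equation}
\end{lemma}

\begin{lemma}[converse]\label{lem:conv}
Every $b$-bit code satisfies
\begin{equation}\label{eq:conv}
  \mbb{P}(\wh{U}=U)\le\mbb{P}(wK>b-4n)+2^{-n}.
\end{equation}
\end{lemma}

To deduce the theorem, let $C$ be the right-hand side of \eqref{eq:C}.
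By \eqref{eq:beta}, we have $l\to\infty$, $p\to p_c$, and $w/l\to\max\{1-1/\beta,0\}$.
Since $K/n$ has mean $p$ and variance at most $1/(4n)$, Chebyshev's inequality shows that
\begin{equation*}
  wK/(nl)\to C\quad\text{in probability}.
\end{equation*}
If $b/(nl)\to R$, then $(b+2n)/(nl)$ and $(b-4n)/(nl)$ also tend to $R$.
Hence the bound \eqref{eq:ach} tends to zero when $R<C$, and the bound \eqref{eq:conv} tends to zero when $R>C$.
As rate zero is trivially achievable, Theorem~\ref{thm:capacity} follows.

\subsection{Proof of Lemma \ref{lem:ach}}

\emph{Encoding scheme:}
Choose all bits of all $2^b$ codewords independently and uniformly.

\emph{Decoding scheme:}
Call a set $\mc{S}\subseteq[n]$ \emph{large} if $w|\mc{S}|\ge b+2n$.
Call a message $u$ a \emph{candidate} if, for some large $\mc{S}$, every row of $\mb{X}_u$ with index in $\mc{S}$ occurs somewhere in $\mb{Z}$.
Output the first candidate, or declare failure if there is none.

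\emph{Decoding error probability:}
If $wK\ge b+2n$, the indices of the kept rows form a large set, so the sent message is a candidate.
The codeword of any other message is independent of $\mb{Z}$, and by \eqref{eq:a}, $\mb{Z}$ contains at most $2^a$ distinct strings.
Given $\mb{Z}$, the rows of that codeword therefore occur in $\mb{Z}$ independently, each with probability at most $2^{a-l}=2^{-w}$.
For a fixed large $\mc{S}$, all rows indexed by $\mc{S}$ occur with probability at most $2^{-w|\mc{S}|}\le2^{-b-2n}$.
By the union bound over messages and sets, a wrong candidate exists with probability at most
\begin{equation*}
  2^b\cdot2^n\cdot2^{-b-2n}=2^{-n}.
\end{equation*}
Thus \eqref{eq:ach} holds on average over the codebook, and so it holds for some codebook.
\hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:conv}}

Channel-1 treats all rows alike and channel-2 shuffles them uniformly, so reordering the rows of a codeword does not change the distribution of its output.
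We may therefore assume that the rows of every codeword are in lexicographic order.

Split each row into a \emph{prefix} of $a$ bits and a \emph{suffix} of $w$ bits.
Read as integers, the prefixes of a codeword satisfy
\begin{equation*}
  0\le h_1\le h_2\le\cdots\le h_n<2^a\le2n.
\end{equation*}
The numbers $h_i+i$ are strictly increasing and lie in $[3n]$.
So the sequence $(h_1,\ldots,h_n)$ is determined by a subset of $[3n]$, and has at most $2^{3n}$ possible values.

Now condition on the state of the channel.
Then $\mb{Z}$ is a function of the $K$ kept rows, and these are determined by $(h_1,\ldots,h_n)$ and their $K$ suffixes.
As the message varies, $\mb{Z}$ thus takes at most $2^{3n+wK}$ values, and at most that many messages are decoded correctly.
Since $U$ is still uniform,
\begin{equation}\label{eq:count}
  \mbb{P}(\wh{U}=U\mid\text{state})\le2^{3n+wK-b}.
\end{equation}
This is at most $2^{-n}$ unless $wK>b-4n$.
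Averaging over the state gives \eqref{eq:conv}.
\hfill\IEEEQED

\begin{remark}
Theorem~\ref{thm:capacity} also holds for the maximal error probability.
The converse is immediate.
For the achievability, discard the worse half of the messages: this costs one bit, and each remaining message has error probability at most twice the original average.
The theorem extends as well to the limiting case $\beta=0$, which includes fixed $l$.
In that case there are at most $(n+1)^{2^l}=2^{o(n)}$ sorted matrices, so the right-hand side of \eqref{eq:count} can be replaced by $2^{o(n)-b}$.
\end{remark}

\section{Finite-Length Bounds and Linear Codes}\label{sec:further}

The two lemmas locate the number of bits that can be stored within a window of width $9n$.

\begin{corollary}\label{cor:finite}
Assume \eqref{eq:p} and let $\eta\triangleq w^2/(4n)+2^{-n}$.
If $b\le p_cnw-4n$, some $b$-bit code has error probability at most $\eta$.
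If $b\ge p_cnw+5n$, every $b$-bit code has error probability at least $1-\eta$.
\end{corollary}

\begin{IEEEproof}
Since $0\le(p_c-p)w\le l/(2^l-1)\le1$, the mean $pnw$ of $wK$ lies between $p_cnw-n$ and $p_cnw$.
In the first case the event $wK<b+2n$, and in the second case the event $wK>b-4n$, implies $|wK-pnw|>n$.
By Chebyshev's inequality, this has probability at most $w^2/(4n)$.
Now apply Lemmas~\ref{lem:ach} and~\ref{lem:conv}.
\end{IEEEproof}

Under \eqref{eq:beta} we have $\eta\to0$.
The best rate at any fixed error probability in $(0,1)$ is therefore $p_cw/l+O(1/\log n)$.

Theorem~\ref{thm:capacity} puts no restriction on the codes, but the codes of \cite{he} are linear and carry addresses.
Such codes meet the same bound, by the classical random coset argument \cite[Sec.~6.2]{gallager}.

\begin{proposition}\label{prop:linear}
Assume \eqref{eq:p}, $w\ge1$, and $b=kw$ for a positive integer $k$.
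Identify suffixes with elements of the field $\mbb{F}_{2^w}$, and messages with vectors $\mb{u}\in\mbb{F}_{2^w}^k$.
There exist $\mb{g}_1,\ldots,\mb{g}_n\in\mbb{F}_{2^w}^k$ and a decoder such that \eqref{eq:ach} holds for the code whose $i$-th row has prefix $i-1$ and suffix $\mb{g}_i\mb{u}^{\mathrm{T}}$.
\end{proposition}

\begin{IEEEproof}
First use the suffixes $\mb{g}_i\mb{u}^{\mathrm{T}}+d_i$, where all $\mb{g}_i\in\mbb{F}_{2^w}^k$ and $d_i\in\mbb{F}_{2^w}$ are independent and uniform, and decode as in Lemma~\ref{lem:ach}.
For $\mb{u}'\ne\mb{u}$, the vectors $(\mb{u},1)$ and $(\mb{u}',1)$ are linearly independent, so the $2n$ suffixes of the two codewords are independent and uniform.
When $\mb{u}$ is sent, the suffixes for $\mb{u}'$ are thus independent of $\mb{Z}$.
Let $n_i$ be the number of rows of $\mb{Z}$ with prefix $i-1$.
Given $\mb{Z}$, the message $\mb{u}'$ is a candidate with probability at most
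\begin{equation*}
  \sum_{\mc{S}\text{ large}}\;\prod_{i\in\mc{S}}\frac{n_i}{2^w}
  \le2^{-b-2n}\prod_{i=1}^n(1+n_i)\le2^{-b-n},
\end{equation*}
because $1+n_i\le2^{n_i}$ and $\sum_in_i\le n$.
Summing over $\mb{u}'$ and averaging as before, we find $\mb{g}_i$ and $d_i$ for which \eqref{eq:ach} holds.

To remove the offsets, let $\phi$ add $d_i$ to the suffix of every string with prefix $i-1$, for $i\in[n]$, and fix all other strings and `?'.
As $\phi$ permutes the strings, \eqref{eq:channel} gives $\mbb{P}(\phi(\mb{y})\mid\phi(\mb{x}))=\mbb{P}(\mb{y}\mid\mb{x})$.
So the encoder may omit the offsets and the decoder may apply $\phi$ to each received row, with no change in the error probability.
\end{IEEEproof}

For $\beta>1$ and $0<R<C$, the choice $k=\lfloor Rnl/w\rfloor$ gives linear codes with addresses whose rate tends to $R$ and whose error probability tends to zero.

\section{Conclusions}\label{sec:conclusion}

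Up to $O(n)$ bits, the outer channel conveys $w$ bits for each row that it keeps.
A union bound over the possible sets of kept rows shows that this amount can be stored, and a count of the outputs of sorted codewords shows that no more can.
The capacity formula of \cite{he} and its strong converse then follow from Chebyshev's inequality for one binomial random variable.

\end{document}
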